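# How Unbiased Can Pooling Be in an INR-Net? Sharp Rates for Hölder Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

INR-Nets process an implicit neural representation (INR) by evaluating it at $N$ randomized low discrepancy points. Redrawing the points averages out the noise of a layer, but not its bias. We determine the least worst-case bias of two basic layers on $s$-Hölder inputs on $[0,1]^d$, $0<s\le1$, over all estimators that make at most $k$ evaluations in each of $N/k$ congruent cubes. For average pooling followed by a ReLU, with $k$ fixed, it has order $N^{-s/d-k/(k+1)}$. For max pooling it has order $(Nk)^{-s/d}$. We also find the price in variance: a polynomial gain over $k=1$ requires stretched-exponential variance. Max pooling on point sets of discrepancy at most $D$ has bias at least of order $(N^2D)^{-s/d}$, a floor that rises as the discrepancy falls. Finally, for $d\ge2$, no max pooling estimator with bounded variance and bounded expected cost is unbiased on this class.

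## 1 Introduction

An implicit neural representation stores a signal as a function that can be evaluated anywhere. The INR-Nets of Wang and Golland [1] learn from such functions by treating them as black boxes. Each layer is defined in the continuum and estimated on a low discrepancy point set, which may be redrawn between minibatches. Wang and Golland argue that the resulting gradients converge as the number of points grows. They also rescale max pooling to make it unbiased under a simple model of the input, so that the resolution can be changed freely.

However, this leaves open how close the *expected* output or gradient can come to its continuum value at a given resolution. This bias is the error that remains after averaging over minibatches. Classical lower bounds for integration and optimization do not constrain it, because they bound bias and noise together.

In this paper we show that the least bias depends on how many points may fall close together, the very quantity that quasi-Monte Carlo (QMC) sampling keeps small. Our bounds are worst-case over $s$-Hölder inputs on $[0,1]^d$, with $0<s\le 1$. We write $\alpha=s/d$.

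| Layer | Least bias with $k$ points per cube | Lipschitz images, $k=1$ | Lipschitz images, $k=2$ |
|---|---|---|---|
| $\mathrm{ReLU}(\int f)$ | $N^{-\alpha-k/(k+1)}$ ($k$ fixed) | $N^{-1}$ | $N^{-7/6}$ |
| $\max f$ | $(Nk)^{-\alpha}$ (all $k$) | $N^{-1/2}$ | $N^{-1/2}$ |

*Table 1: Orders of the least bias when the variance is unrestricted.*

Our contributions are the following:

- We prove matching upper and lower bounds for both rows of Table 1, and for their variance-constrained versions. The lower bounds allow adaptive sampling and arbitrary post-processing.
- We show that max pooling at discrepancy $D$ has bias at least of order $(N^2D)^{-\alpha}$, which is sharp up to logarithms.
- We show that unbiased max pooling with bounded variance and bounded expected cost exists exactly when $\alpha>1/2$. Lipschitz images are the critical case, and for them it is impossible.

## 2 Related Work

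**Discretization error.** The revised version of [1] bounds the error of a layer by variation times discrepancy. On Hölder classes, the optimal root mean squared errors are $N^{-1/2-\alpha}$ for integration and $N^{-\alpha}$ for maximization [2, 3]. See [4] for inexact data. We study the bias, which can be much smaller.

**Bias reduction.** The link between unbiased estimation and polynomials goes back to Halmos [5]. Our upper bounds use the generalized jackknife [6, 7], band-limited smoothing as in [8], and Chebyshev polynomials as in [9]. Logarithmic gains at polynomial variance are familiar from nonsmooth functional estimation [9–11], and general bias–variance inequalities appear in [12]. These works treat standard statistical models, without a limit on the number of points per stratum.

**The polynomial method.** Our lower bounds use symmetrization [13] and the Markov inequality argument of Nisan and Szegedy [14]. With no restriction on the points or the variance, polynomial degree bounds [14, 15] already give the floors $N^{-1-\alpha}$ and $N^{-2\alpha}$, which are the quantum rates of Novak [16]. Our variance bounds are relatives of degree–weight trade-offs [17]. To our knowledge, the dependence on $k$ and $D$ is new. In particular, the exponents $k/(k+1)$ interpolate between the Monte Carlo and quantum rates.

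**Random budgets.** Randomized telescoping removes bias when the error decays faster than the inverse square root of the cost [18]. We prove that for max pooling no other method works beyond this range, even at its endpoint.

## 3 Principles of Sampled Pooling

### 3.1 Preliminaries

Let $\Omega=[0,1]^d$, viewed as one pooling window, and let

$$\mathcal F=\{f:\Omega\to\mathbb R:\ |f(x)-f(y)|\le\|x-y\|_\infty^s\},\qquad 0<s\le1 .$$

An *estimator* $A$ of a layer $\mathcal H$ draws a random seed, evaluates $f$ at finitely many points, possibly adaptively, and returns a real number. We assume measurability and $\mathbb E|A(f)|<\infty$. Its *bias* and *noise* are

$$\beta=\sup_f|\mathbb EA(f)-\mathcal H[f]|,\qquad \sigma=\sup_f\sqrt{\operatorname{Var}A(f)}.$$

Let $n$ be a $d$-th power, and split $\Omega$ into $n$ congruent cubes, called strata. An estimator is *$(n,k)$-stratified* if it always makes at most $k$ evaluations in each stratum. Its budget is $N=nk$. Taking $n=1$ imposes only the budget.

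The *discrepancy* of $N$ points is the supremum, over axis-parallel boxes, of the difference in absolute value between a box's share of the points and its volume. It lies in $[1/N,1]$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending on $d$ and $s$. In Theorem 1 and its proof they may also depend on $k$ and the number of channels $c$. A parameter $\Lambda\in[1,\infty]$ measures the permitted noise, and $\Lambda=\infty$ means no restriction.

### 3.2 Average Pooling and Nonlinearities

**Theorem 1 (Average Pooling).** *Fix $k$ and $c$, let $n$ be sufficiently large, and put*

$$\rho=N^{-\alpha}\max\{N^{-k/(k+1)},\ (N\Lambda)^{-1/2}\}.$$

*(a) Every $(n,k)$-stratified estimator of $\mathrm{ReLU}(\int_\Omega f)$ on $\mathcal F$ with $\sigma\le e^\Lambda N^{-1/2-\alpha}$ has $\beta\gtrsim\rho$.*

*(b) For every 1-Lipschitz $\Phi:\mathbb R^c\to\mathbb R$, some nonadaptive $(n,k)$-stratified estimator of $\Phi(\int_\Omega f)$ on $\mathcal F^c$ has $\beta\lesssim\rho$ and $\sigma\lesssim e^\Lambda N^{-1/2-\alpha}$.*

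Part (b) covers average pooling followed by a Lipschitz network of any depth. Appendix B.1 gives the proof. The exponent $k/(k+1)$ arises as follows:

1. Hide $k+1$ bits in each stratum, so that no run reads all the bits of a stratum.
2. After symmetrization, the expected output depends only on the histogram of the stratum sums. It satisfies a difference equation of order $k+1$.
3. Average over histograms with the same total. The result approximates a ReLU, yet its $(k+1)$-th difference is only $O(1/n)$ times the bias.
4. Such a function cannot follow the kink at scales below $n^{1/(k+1)}$ bits.

### 3.3 Max Pooling

**Theorem 2 (Max Pooling).** *Consider estimators of $\max_\Omega f$ on $\mathcal F$, and put $\kappa=\min\{k,\Lambda\}$.*

*(a) Every $(n,k)$-stratified estimator with $\sigma\le e^\Lambda N^{-\alpha}$ has $\beta\gtrsim(N\kappa)^{-\alpha}$.*

*(b) Some nonadaptive $(n,k)$-stratified estimator has $\beta\lesssim(N\kappa)^{-\alpha}$ and $\sigma\lesssim e^\Lambda N^{-\alpha}$.*

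*(c) If an estimator always evaluates $N$ points of discrepancy at most $D$, then $\beta\gtrsim(N^2D)^{-\alpha}$, whatever its noise. Conversely, for powers of two $r\le N$, some estimator has $D\lesssim r(\log 2N)^{d-1}/N$ and $\beta\lesssim(Nr)^{-\alpha}$.*

Appendix B.2 gives the proof. On inputs made of small bumps, the maximum is an OR of bits. A polynomial of degree $k$ can approximate an OR of about $k^2$ bits, and no more.

### 3.4 Random Budgets

Now let the number of evaluations $\tau(f)$ be random and unbounded.

**Theorem 3 (Exact Unbiasedness).** *Suppose $\alpha\le1/2$, as holds whenever $d\ge2$. For all finite $N$ and $\sigma_0$ there is $\beta_0>0$ such that every estimator of $\max_\Omega f$ on $\mathcal F$ with $\sup_f\mathbb E\tau(f)\le N$ and $\sigma\le\sigma_0$ has $\beta\ge\beta_0$. If $\alpha>1/2$, there is an unbiased estimator with finite noise and bounded expected cost.*

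At $\alpha=1/2$, each scale forces only a constant expected cost. Appendix B.3 builds one input on which these costs add up.

## 4 Design of the Optimal Estimators

The first estimator applies a separate jackknife in every stratum. Let $\lambda_1,\dots,\lambda_k$ solve the Vandermonde system

$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jj^{-a}=0\quad(1\le a\le k-1).\tag{1}$$

Fix a real Schwartz function $\varphi$ on $\mathbb R^c$ with integral 1 and Fourier transform supported in the unit ball. Let $\Phi_\omega$ be the convolution of $\Phi$ with $\omega^{-c}\varphi(\cdot/\omega)$.

**Algorithm 1 (Stratum-wise jackknife).** *Input: $f$, $\Phi$, and a width $\omega\asymp\rho$.*

1. Draw $k$ independent uniform points in each stratum, independently across strata.
2. Let $X_{ij}$ be $1/n$ times the mean of $f$ over the first $j$ points of stratum $i$.
3. Return $\sum_{j_1,\dots,j_n=1}^k\lambda_{j_1}\cdots\lambda_{j_n}\,\Phi_\omega(X_{1j_1}+\dots+X_{nj_n})$.

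The second estimator extrapolates from truncations of one point sequence. Given $r\ge1$, let $\ell=\lceil r/2\rceil$, let $T_\ell$ be the Chebyshev polynomial, and define coefficients $\theta_j$ by

$$G(p)=(1-p)\left(\frac{1-T_\ell(1-2p)}{2\ell^2p}\right)^2=\sum_{j=1}^r\theta_j(1-p)^j.\tag{2}$$

**Algorithm 2 (Extrapolated max pooling).** *Input: $f$, $r$, and a $d$-th power $n'$.*

1. Draw $r$ independent replicates, each with one uniform point in each of $n'$ congruent cubes.
2. Let $M_j$ be the maximum of $f$ over the first $j$ replicates.
3. Return $\sum_j\theta_jM_j$.

## 5 Analysis

**Scrambled Sobol' points.** For $d=2$ and $N=4^j$, these points are $(N,1)$-stratified [19]. This includes the sets of 1024 and 4096 points used in [1]. Under nested uniform scrambling, the sample mean has root mean squared error $O(N^{-1/2-\alpha})$: apply Owen's variance bound [20] to $f$ minus its stratum averages. The sample maximum has error at most $N^{-\alpha}$. By Theorems 1 and 2, no correction computed from these points improves the order of either bias. This includes the rescaled max pooling of [1].

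**Gradients.** The derivative of $\phi\,\mathcal H[f]$ with respect to a scalar weight $\phi$ is $\mathcal H[f]$. Our lower bounds therefore limit how fast expected empirical gradients can converge uniformly over $\mathcal F$.

**Averaging over minibatches.** Averaging $T\ge3$ independent runs keeps the bias and divides the noise by $\sqrt T$. One can thus afford $\Lambda\asymp\log T$, and polynomially many runs yield at most a logarithmic gain.

## 6 Discussion and Limitations

**Inputs.** Our bounds concern a Hölder ball rather than the bounded variation classes of [1]. For $s=1$, all our hard inputs are piecewise linear, so they are ReLU INRs of sufficient size. We make no claim about INRs of bounded size.

**Estimators.** We count evaluations and ignore arithmetic, and Algorithm 1 as written has $k^n$ terms. Its role is to show that the lower bound is sharp. The upper bounds cover one pooling stage. The fixed budget in Theorem 1 is essential, since a random budget removes that bias entirely (Appendix B.3).

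## 7 Conclusion

Spreading the points evenly reduces noise but limits how much bias can be removed. On Hölder inputs, each extra point per stratum improves the bias exponent of average pooling followed by a ReLU, at a steep price in variance. In dimension two or higher, max pooling remains biased for every estimator of bounded variance and bounded expected cost.

# Appendix

Appendix A introduces the hard inputs and three lemmas on polynomials. Appendix B proves the theorems.

## A Bumps and Polynomials

For a cube $B\subset\Omega$, define the bump $\psi_B(x)=\operatorname{dist}_\infty(x,\mathbb R^d\setminus B)^s$. Its height is $2^{-s}|B|^\alpha$, and its integral is a constant multiple of $|B|^{1+\alpha}$. The class $\mathcal F$ is convex, symmetric, and closed under maxima and the addition of constants. Hence, for cubes $B_i$ with disjoint interiors and bits $z_i\in\{0,1\}$, it contains

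$$\sum_iz_i\psi_{B_i}+\text{const}\qquad\text{and}\qquad\sum_i(z_i-\tfrac12)\psi_{B_i}.$$

On either family $f_z$, an evaluation in the interior of $B_i$ reads $z_i$, and any other evaluation reads nothing. For a fixed seed, $A(f_z)$ is thus computed by a decision tree. Summing over leaves and averaging over seeds gives:

**(P)** If $A$ never makes more than $k$ evaluations in a region, then the multilinear polynomial $\mathbb EA(f_z)$ has degree at most $k$ in the bits of that region.

Write $\mathbb E_p$ for expectation over the seed and independent Bernoulli($p$) bits.

**Lemma 1.** *Suppose $A$ makes at most $N$ evaluations, $0<p_0<1$, and $\mathbb E_{p_0}A^2\le W^2$. Put $v=p_0(1-p_0)$. Then $\mathbb E_pA=\sum_jq_j(p-p_0)^j$, where*

$$|q_j|\le W\Big(\frac{eN}{jv}\Big)^{j/2}\qquad(j\ge1).$$

**Proof.** Let $L_p$ be the product, over the distinct bits read, of $p/p_0$ for a one and $(1-p)/(1-p_0)$ for a zero. The identity $\mathbb E_pA=\mathbb E_{p_0}[AL_p]$ extends as a polynomial identity to complex $p$. Each new bit multiplies $|L_p|^2$ by a factor with conditional mean $1+|p-p_0|^2/v$. By Cauchy–Schwarz, the polynomial is bounded in modulus by $W\exp(N|p-p_0|^2/2v)$. Apply Cauchy's estimate on the circle of radius $\sqrt{jv/N}$ about $p_0$. ∎

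**Lemma 2.** *Let $\ell\ge1$ and $E=\{1\}\cup\{2,4,\dots,2\ell\}$. Every polynomial $R$ of degree at most $\ell$ has $|R(t^2)-t|\ge1/10$ for some $t\in E\cup\{0\}$.*

**Proof.** Lagrange interpolation gives $R(0)=\sum_{t\in E}b_tR(t^2)$, where $b_t=\prod_{u\in E\setminus\{t\}}u^2/(u^2-t^2)$. Wallis's product gives $0<b_1\le\pi/2$, and

$$|b_{2j}|=\frac1{4j^2-1}\cdot\frac{2\,\ell!^2}{(\ell-j)!\,(\ell+j)!}\le\frac2{4j^2-1}.$$

So $\sum|b_t|\le1+\pi/2$. Using $t=\frac2\pi\int_0^\infty\frac{t^2}{t^2+y^2}\,dy$, partial fractions, and $\sum_{t\in E}t^{-2}<2$, we get

$$\sum_{t\in E}b_tt=\frac2\pi\int_0^\infty\prod_{t\in E}\frac{t^2}{t^2+y^2}\,dy\ge\frac2\pi\int_0^\infty e^{-2y^2}dy=\frac1{\sqrt{2\pi}}.$$

The largest error is therefore at least $(2\pi)^{-1/2}/(2+\pi/2)>1/10$. ∎

**Lemma 3.** *Let $m,\ell$ be positive integers and $0<a\le1$. If a polynomial of degree at most $\ell$ is within $1/8$ of $1-(1-p)^m$ on $[0,a]$, then $ma\le7\ell^2$.*

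**Proof.** We may assume $1/m\le a$. The polynomial is bounded by $9/8$, so Markov's inequality bounds its derivative by $9\ell^2/(4a)$. Between $0$ and $1/m$ it rises by at least $1-1/e-1/4>1/3$. ∎

## B Proofs

### B.1 Proof of Theorem 1 (Average Pooling)

**Lower bound from stratification.** Put $m=k+1$. In each stratum, place $m$ cubes of side $n^{-1/d}/m$ with disjoint interiors. Each bump has integral $\gamma\asymp n^{-1-\alpha}$. With $S=\sum_iz_i$ and $S_0=\lfloor n/2\rfloor$, the input $f_z=\sum_iz_i\psi_{B_i}-\gamma S_0$ has integral $\gamma(S-S_0)$. So $\mathbb EA(f_z)/\gamma$ is within $\eta=\beta/\gamma$ of $(S-S_0)_+$.

Average this polynomial over permutations of the strata and of the bits within each stratum. The result $P$ satisfies the same error and degree bounds. It depends only on the histogram $(h_0,\dots,h_m)$, where $h_j$ counts the strata with $j$ ones. Given the number of strata, the histogram is determined by $S$ and $y=(h_2,\dots,h_m)$. We therefore write $P=P(S,y)$.

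By (P), the mixed difference of $P$ in all $m$ bits of one stratum vanishes. Let $e_2,\dots,e_m$ be the unit vectors in the coordinates of $y$, and put $e_0=e_1=0$. Then

$$\sum_{j=0}^m(-1)^{m-j}\binom mjP(S+j,\,y+e_j)=0\tag{3}$$

whenever $(S,y)$ describes a histogram of the other $n-1$ strata.

Let $L=\lfloor n/(8m^2)\rfloor\ge1$. Every pair with $|S-S_0|\le mL$ and $y\in\{0,\dots,L-1\}^k$ describes a histogram of $n-1$ strata, and hence also one of $n$ strata. Indeed,

$$h_1=S-\sum_{j\ge2}jh_j\ge S_0-2m^2L\ge0,\qquad\sum_{j\ge1}h_j\le S\le n-1.$$

Let $\bar P(S)$ be the average of $P(S,y)$ over these $y$. It is within $\eta$ of $(S-S_0)_+$.

Suppose $S$ and $S+m$ both lie in this range, and average (3) over $y$. Two values of $P$ with the same first argument differ by at most $2\eta$. By telescoping, the shift $e_j$ therefore changes an average by at most $2\eta/L$. Writing $\Delta_w$ for the forward difference with step $w$, we obtain

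$$|\Delta_1^m\bar P(S)|\le2^{m+1}\eta/L.$$

Take $w=\lfloor L^{1/m}\rfloor$. Since $\Delta_w^m$ is a sum of $w^m$ translates of $\Delta_1^m$,

$$|\Delta_w^m\bar P(S_0-(m-1)w)|\le2^{m+1}\eta.$$

The same difference of $(S-S_0)_+$ equals $w$, because only its last term is nonzero. Hence $w\le3\cdot2^m\eta$, and

$$\beta\gtrsim\gamma\,n^{1/(k+1)}\asymp N^{-\alpha-k/(k+1)}.$$

**Lower bound from the noise.** We may assume $\Lambda\le N^{(k-1)/(k+1)}$, since otherwise the first term of $\rho$ dominates. Split $\Omega$ into an even number $M$ of congruent cubes, with $256N\le M\lesssim N$. Use the inputs $f_z=\sum_i(z_i-\frac12)\psi_{B_i}$.

Put $\xi_i=2z_i-1$ and $t=\frac12\sum_i\xi_i\in\mathbb Z$. Then $\int f_z=\gamma t$, where now $\gamma\asymp N^{-1-\alpha}$. Let $\eta=\beta/\gamma$. We may assume $\eta\le\sqrt M$, as otherwise we are done. Under $\mathbb E_{1/2}$, the $L^2$ norm of $A/\gamma$ is then at most some $W\lesssim e^\Lambda\sqrt M$.

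Symmetrize $\mathbb EA(f_z)/\gamma$ over all bits. The result is within $\eta$ of $t_+$ and has the form

$$P(t)=\sum_ja_j\,\mathsf e_j(\xi)\Big/\binom Mj.$$

Here $\mathsf e_j(\xi)$ is the elementary symmetric polynomial, which on $\{\pm1\}^M$ is a polynomial of degree $j$ in $t$. Since $\mathbb E_pA/\gamma=\sum_ja_j(2p-1)^j$, Lemma 1 gives $|a_j|\le W(eN/j)^{j/2}$.

For complex $u$, the inequality $|1+u\xi_i|^2\le\exp(2\xi_i\operatorname{Re}u+|u|^2)$ gives

$$\Big|\prod_i(1+u\xi_i)\Big|\le\exp\big(2|u||t|+M|u|^2/2\big).$$

Suppose $|t|\le\sqrt{M\ell}/2$ and $j>\ell$. Cauchy's estimate at radius $\sqrt{j/M}$ yields $|\mathsf e_j(\xi)|\le(e^3M/j)^{j/2}$. As $\binom Mj\ge(M/j)^j$, the $j$-th term of $P$ is at most $W(e^4N/M)^{j/2}\le W2^{-j}$ in modulus. So the truncation $P_\ell$ to degree $\ell$ is within $\eta+W2^{-\ell}$ of $t_+$ at all such integers $t$.

Choose $\ell=\lceil C\Lambda\rceil$ and $w=\lfloor\sqrt{M/\ell}/4\rfloor$. Since $\Lambda=o(N)$, we have $w\ge1$ for large $n$, and hence $w\ge\sqrt{M/\ell}/8$. A sufficiently large constant $C$ ensures $W2^{-\ell}\le w/40$.

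Apply Lemma 2 to $(P_\ell(wt)+P_\ell(-wt))/w$, which is a polynomial in $t^2$. All the nodes lie in the permitted range, because $2\ell w\le\sqrt{M\ell}/2$. We get $2(\eta+W2^{-\ell})\ge w/10$. Thus $\eta\ge w/40$, and $\beta\gtrsim N^{-\alpha}(N\Lambda)^{-1/2}$. This proves (a).

**Upper bound: setup.** In Algorithm 1, let $\mu_i$ be the integral of $f$ over stratum $i$. Put $\mu=\sum_i\mu_i$ and $Y_{ij}=X_{ij}-\mu_i$. Each $Y_{ij}$ is a mean of $j$ independent, identically distributed, centered vectors of Euclidean norm at most $\gamma=\sqrt c\,n^{-1-\alpha}$.

We measure all values in units of $\gamma$. This replaces $\Phi$ by the 1-Lipschitz function $\Phi(\gamma\,\cdot)/\gamma$ and gives $|Y_{ij}|\le1$. In these units, take the width

$$w=\max\{n^{1/(k+1)},\ C_1\sqrt{n/\Lambda}\},$$

where $C_1$ is chosen below. Then $\gamma w\asymp\rho$, $\|\Phi_w-\Phi\|_\infty\lesssim w$, and $\operatorname{Lip}\Phi_w\lesssim1$.

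Let $\mathcal B$ be the space of Lipschitz functions with Fourier support in the ball of radius $1/w$. It contains $\Phi_w$. Bernstein's inequality [21] states that a bounded function with this Fourier support satisfies $\|\partial_vg\|_\infty\le|v|\|g\|_\infty/w$. Applying it to derivatives gives

$$\|\partial_v^rg\|_\infty\le|v|^rw^{1-r}\operatorname{Lip}g\qquad(g\in\mathcal B,\ r\ge1).\tag{4}$$

Let $T$ be convolution with a compactly supported finite signed measure. Call $T$ *$\delta$-small* if $\|Tg\|_\infty\le\delta w\operatorname{Lip}g$ for all $g\in\mathcal B$. In that case $Tg\in\mathcal B$, and Bernstein's inequality gives $\operatorname{Lip}(Tg)\le\delta\operatorname{Lip}g$. Smallness parameters therefore multiply under composition. Expanding the product shows that

$$T_1,\dots,T_n\text{ are }\delta\text{-small}\ \Longrightarrow\ \prod_i(I+T_i)-I\text{ is }(e^{n\delta}-1)\text{-small}.\tag{5}$$

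Write $\mathsf S_yg=g(\cdot+y)$ and $U_i=\sum_j\lambda_j\mathsf S_{Y_{ij}}$. The algorithm returns $A=(U_1\cdots U_n\Phi_w)(\mu)$.

**Upper bound: bias.** Expand $\mathbb Eg(x+Y_{ij})$ by Taylor's formula to order $k$. The linear term vanishes.

For $2\le r\le k$, expand $\mathbb EY_{ij}^{\otimes r}$ as a sum over index tuples, and group the tuples by their pattern of equal indices. Patterns with a singleton contribute zero. A pattern with $b\le r/2$ classes carries the factor $j(j-1)\cdots(j-b+1)/j^r$. Thus $\mathbb EY_{ij}^{\otimes r}$ is a combination of $j^{-1},\dots,j^{-(r-1)}$ with coefficients independent of $j$.

By (1), the weights $\lambda_j$ cancel all these terms. By (4), the remainder is $O(w^{-k}\operatorname{Lip}g)$. So $\mathbb EU_i-I$ is $O(w^{-k-1})$-small. The $U_i$ are independent and $nw^{-k-1}\le1$, so (5) gives $|\mathbb EA-\Phi(\mu)|\lesssim w$.

**Upper bound: noise.** The vectors $Z_i=\sum_j\lambda_jY_{ij}$ are independent, centered and bounded. Write $U_i=\mathsf S_{Z_i}(I+T_i)$. Since $\sum_j\lambda_j(Y_{ij}-Z_i)=0$, Taylor's formula and (4) show that $T_i$ is always $Cw^{-2}$-small. Take $C_1^2\ge2C$. By (5),

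$$\Big|A-\Phi_w\Big(\mu+\sum_iZ_i\Big)\Big|\lesssim\frac nw\,e^{Cn/w^2}\lesssim\sqrt{n\Lambda}\,e^{\Lambda/2}\lesssim\sqrt n\,e^\Lambda.$$

Also, $\Phi_w(\mu+\sum_iZ_i)-\Phi_w(\mu)$ has $L^2$ norm $O(\sqrt n)$. Multiplying by $\gamma$ proves (b). ∎

### B.2 Proof of Theorem 2 (Max Pooling)

**Lemma 4.** *If an estimator of $\max f$ never makes more than $k\ge1$ evaluations in the interior of a cube $B$, then $\beta\gtrsim(|B|/k^2)^\alpha$.*

**Proof.** Split $B$ into $m$ congruent cubes with $7k^2<m\lesssim k^2$. Their bumps have height $h\asymp(|B|/k^2)^\alpha$. For $f_z=\sum_iz_i\psi_{B_i}$, the polynomial $\mathbb E_pA/h$ has degree at most $k$ by (P). It is within $\beta/h$ of $1-(1-p)^m$ on $[0,1]$. Lemma 3 forces $\beta>h/8$. ∎

**Part (a).** Lemma 4 applied to one stratum gives $\beta\gtrsim(Nk)^{-\alpha}$. It remains to prove $\beta\gtrsim(N\ell)^{-\alpha}$ for finite $\Lambda$, where $\ell=\lceil C\Lambda\rceil$ and $C$ is a large constant. If $\ell>N$, this follows from Lemma 4 with $B=\Omega$.

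Otherwise, split $\Omega$ into $M$ congruent cubes with $80N\ell\le M\lesssim N\ell$. Their bumps have height $h\asymp(N\ell)^{-\alpha}$. Suppose $\beta\le h/16$. On every input $\sum_iz_i\psi_{B_i}$, the $L^2$ norm of $A/h$ is at most $W=\sigma/h+2\lesssim\ell e^\Lambda$. Choose $C$ so that $W2^{-\ell}\le1/16$.

Apply Lemma 1 to $A/h$ with $p_0=\ell/(8eN)$. For $p\in[0,2p_0]$ and $j>\ell$,

$$|q_j||p-p_0|^j\le W(2eNp_0/j)^{j/2}\le W2^{-j}.$$

The Taylor polynomial of degree $\ell$ is therefore within $1/8$ of $1-(1-p)^M$ on $[0,2p_0]$. Lemma 3 gives $M\le28eN\ell<80N\ell$, a contradiction.

**Part (b).** Run Algorithm 2 with

$$r=\min\{k,\lceil\Lambda/3\rceil\},\qquad n'=n\lfloor(k/r)^{1/d}\rfloor^d.$$

This estimator is $(n,k)$-stratified, and $n'r\asymp N$.

Put $p=\sin^2\vartheta$. The fraction in (2) equals $(\sin\ell\vartheta/(\ell\sin\vartheta))^2$. Thus $G$ has degree $2\ell-1\le r$, and

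$$G(0)=1,\qquad G(1)=0,\qquad0\le G(p)\le\min\{1,(\ell^2p)^{-2}\}\ \text{ on }[0,1].$$

In particular $\sum_j\theta_j=1$.

Let $p(t)$ be the probability that one replicate finds a value of at least $\max f-t$. A point within distance $t^{1/s}$ of a maximizer does so. Considering a cube that contains this maximizer gives

$$p(t)\ge\min\{1,n't^{1/\alpha}\}.\tag{6}$$

By independence, $\max f-\mathbb EM_j=\int_0^\infty(1-p(t))^jdt$. Hence

$$0\le\max f-\mathbb EA=\int_0^\infty G(p(t))\,dt\le\int_0^\infty\min\{1,(\ell^2n't^{1/\alpha})^{-2}\}\,dt\lesssim(Nr)^{-\alpha}.$$

All roots of $G$ lie in $(0,1]$, so the $\theta_j$ alternate in sign. Therefore $\sum_j|\theta_j|=|G(2)|\le36^\ell\le6^{r+1}$. Since $0\le\max f-M_j\le(n')^{-\alpha}$ always holds,

$$|A-\max f|\lesssim r6^rN^{-\alpha}\le e^{3r}N^{-\alpha}\lesssim e^\Lambda N^{-\alpha}.$$

**Part (c).** We may assume $D\le1$. A fixed cube of volume $D$ contains at most $2ND$ of the points, so Lemma 4 gives the lower bound.

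For the converse we use standard facts from [19]. There is $t=t(d)$ such that, for $m\ge t$, the first $2^m$ Sobol' points with a random digital shift have three properties. Each point is uniform, each dyadic box of volume $2^{t-m}$ contains exactly $2^t$ points, and the discrepancy is $O((m+1)^{d-1}2^{-m})$.

Use $r$ independent such sets, with $2^m=N/r$, as the replicates in Algorithm 2. Their union has the stated discrepancy. Each replicate has equally many points in each of $n'\asymp N/r$ congruent cubes; if $m<t$, take $n'=1$. A replicate hits a subset $E$ of one cube with probability at least its expected count in $E$ divided by its count in the cube. This ratio is $n'|E|$. So (6) holds, and the bias bound of part (b) applies. ∎

### B.3 Proof of Theorem 3 (Exact Unbiasedness)

Assume $\alpha\le1/2$, $\sup_f\mathbb E\tau(f)\le N$ and $\sigma\le\sigma_0$. For integers $0\le u\le v$, define

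$$\operatorname{cost}_g(u,v)=\mathbb E\big[\min\{\tau(g),v\}-\min\{\tau(g),u\}\big].$$

Put $h_M=M^{-1/2}/2$.

**Lemma 5.** *There are $\eta>0$ and a $d$-th power $K\ge4$, depending only on $N$, $\sigma_0$ and $d$, with the following property. Let $T\ge1$ be an integer and $M\ge K^2T$ a $d$-th power. Suppose $\beta\le h_M/16$, and $g\in\mathcal F$ satisfies $0\le g\le h_M/2$ and $\operatorname{cost}_g(T,2M)\le\eta$. Then some $g'\in\mathcal F$ with $0\le g'\le h_M$ satisfies*

$$\operatorname{cost}_{g'}(0,KT)\ge\operatorname{cost}_g(0,T)+\eta.$$

**Proof.** Put $a=1/(64(4\sigma_0+1)^2)$ and $\eta=a/128$, and take $K\ge64N/a$. Split $\Omega$ into $M$ congruent cubes. Since $\alpha\le1/2$, their bumps can be scaled down to functions $\psi_i\in\mathcal F$ of height $h_M$. Let $g_i=\max\{g,\psi_i\}$ and $g_{ij}=\max\{g,\psi_i,\psi_j\}$. We run the estimator on all inputs with the same seed.

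*Step 1: pairs of cubes must be visited.* For $i\ne j$, let

$$\Gamma_{ij}=A(g_{ij})-A(g_i)-A(g_j)+A(g).$$

The first three inputs have maximum $h_M$, so $h_M/4\le|\mathbb E\Gamma_{ij}|\le1$. Also $\mathbb E\Gamma_{ij}^2\le(4\sigma_0+1)^2$. Cauchy–Schwarz gives $\mathbb P(\Gamma_{ij}\ne0)\ge a/M$.

If the run on $g$ visits neither cube, then $\Gamma_{ij}=0$. If it visits $i$ but not $j$, then $A(g_j)=A(g)$, so $\Gamma_{ij}\neq0$ requires the run on $g_i$ to visit $j$. The same holds with $i$ and $j$ exchanged. Let $V(f)\le\min\{\tau(f),M\}$ count the cubes visited on input $f$. Summing over ordered pairs gives

$$\frac{aM}2\le\mathbb EV(g)^2+2\sum_i\mathbb E\big[\mathbf 1\{\text{the run on }g\text{ visits }i\}\,V(g_i)\big].\tag{7}$$

*Step 2: an early discovery must trigger a long search.* With $\tau=\tau(g)$, we have

$$\min\{\tau,M\}^2\le T\tau+2M(\min\{\tau,M\}-\min\{\tau,T\}).$$

So the first term on the right of (7) is at most $NT+2\eta M$.

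The expected number of cubes first visited after time $T$ is at most $\operatorname{cost}_g(T,2M)\le\eta$. These cubes contribute at most $\eta M$ to the sum in (7).

Let $E_i$ be the event that the run on $g$ visits cube $i$ by time $T$, and let $F_i=E_i\cap\{\tau(g_i)\ge KT\}$. Since $\sum_i\mathbb P(E_i)\le N$, the early visits contribute at most $NKT+M\sum_i\mathbb P(F_i)$. Dividing (7) by $M$ gives

$$\frac a2\le4\eta+\frac{3N}K+2\sum_i\mathbb P(F_i),\qquad\text{so}\qquad\sum_i\mathbb P(F_i)\ge\frac a8.$$

*Step 3: planting many bumps.* Activate each cube independently with probability $p=1/(2KT)$, independently of the seed. Let $g'$ be the maximum of $g$ and the active bumps.

Fix a seed in $F_i$. The first $KT$ evaluations on $g_i$ visit cube $i$. With probability at least $p(1-pKT)=p/2$, it is the only active cube that they visit. In that case the run on $g'$ makes the same first $KT$ evaluations.

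These events are disjoint for different $i$, because each identifies the unique active cube seen in the first $KT$ evaluations on $g'$. Thus $\mathbb P(\tau(g')\ge KT)\ge a/(32KT)$, and the mean of $\operatorname{cost}_{g'}(T,KT)$ is at least $a/64$.

For every seed, the first $T$ evaluations on $g$ miss all active cubes with probability at least $1-1/(2K)$. The mean of $\operatorname{cost}_{g'}(0,T)$ is therefore at least $\operatorname{cost}_g(0,T)-N/(2K)$. Since $a/64-N/(2K)\ge\eta$, some realization of $g'$ has the required property. ∎

**Iteration.** Choose an integer $J>N/\eta$, and define $L_0=1$ and $L_{j+1}=J(L_j+2)$. Put $\beta_0=h_{K^{L_J}}/16$, and suppose $\beta<\beta_0$.

A *state* is a triple $(g,u,v)$ with $g\in\mathcal F$, $0\le g\le h_{K^v}$, and integers $0\le u<v$. Its length is $v-u$, and its value is $\operatorname{cost}_g(0,K^u)$. Start from $(0,0,L_J)$.

Given a state of length $L_{j+1}$, split $[u,v]$ into $J$ intervals of length $L_j+2$. The total expected cost is at most $N$, so one of these intervals $[u',v']$ has $\operatorname{cost}_g(K^{u'},K^{v'})\le\eta$.

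Take $T=K^{u'}$ and $M=K^{v'-1}$. Then $M\ge K^2T$, $2M\le K^{v'}$, and $g\le h_{K^v}\le h_M/2$. Lemma 5 yields a state $(g',u'+1,v'-1)$ of length $L_j$ whose value is larger by at least $\eta$.

After $J$ steps, the value is at least $J\eta>N$. This contradicts the bound on the expected cost, so $\beta\ge\beta_0$.

**The case $\alpha>1/2$.** We use the construction of [18]. Suppose estimators $A_j$, $j\ge0$, use $O(2^{jd})$ evaluations and have root mean squared error $O(2^{-jb})$, where $b>d/2$. Independently draw $I\ge1$ with probabilities $\pi_j\propto2^{-j(b+d/2)}$, and return

$$A_0+(A_I-A_{I-1})/\pi_I.$$

The expectation telescopes to the target. The expected cost and the variance are both at most a constant times $\sum_j2^{-j(b-d/2)}<\infty$. For max pooling, take $A_j$ to be the maximum on a grid of mesh $2^{-j}$, so that $b=s>d/2$. ∎

*Remark.* For $\Phi(\int f)$, the plug-in estimator with one independent uniform point per stratum has $b=s+d/2$. The same construction is then unbiased with bounded variance and expected cost for every $s$ and $d$, as stated in Section 6.
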